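# THE COST OF STAYING IN THE RANGE FOR SPLIT COMMON FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consistent split problem $x\in F(U)$, $Ax\in F(T)$ for Lipschitz hemicontractive mappings, when $T$ may be evaluated only on or near the range of $A$. The data are normalized and all methods are deterministic. Let the $k$-th evaluation lie within distance $\delta_k$ of the range, where $\{\delta_k\}$ is nonincreasing. If $A$ is not compact and $A^*$ is not injective, the optimal residual after $N$ evaluations has the order of the largest $\varepsilon\le1$ with $\sum_{k\le N}\varepsilon\min\{\varepsilon,\delta_k\}\le1$. An extragradient method attains this order, and the lower bound already holds for pseudocontractive $T$. On the range itself, the two classes of mappings differ exponentially. If $A$ is a nonsurjective isometry defined on $\mathbb R^d$, hemicontractions require at least $(4\varepsilon)^{-d}-1$ evaluations. For mappings that are pseudocontractive on the whole space, $O(d\log(2d/\varepsilon))$ evaluations suffice, which for $\varepsilon\le 1/20$ is optimal up to the logarithm.

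**Key Words and Phrases:** Split common fixed point problem, hemicontractive mapping, pseudocontractive mapping, extragradient method, oracle complexity.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 65J15, 90C60.

## 1. Introduction

Let $H$ and $H_1$ be real Hilbert spaces, and let $A:H\to H_1$ be a bounded linear mapping with range $R(A)$. The split feasibility problem of Censor and Elfving [6] asks for a point of one closed convex set that $A$ maps into another. It is usually solved by Byrne's CQ method [5]. Censor and Segal [7] replaced the two sets by the fixed point sets of mappings $U:H\to H$ and $T:H_1\to H_1$. This gives the split common fixed point problem: find

$$x^\dagger\in S:=F(U)\cap A^{-1}(F(T)).\tag{1.1}$$

Their iteration, and its extension to demicontractive mappings by Moudafi [12], use $T$ only at points of the form $Ax$. This is a useful feature when $T$ is given by a measurement or a simulation that needs a realizable input.

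Lipschitz hemicontractions call for an extrapolation step. Yao, Liou and Yao [19] take this step in $H_1$, and so evaluate $T$ outside $R(A)$. More recently, Wang [18] derived two methods from Korpelevich's extragradient method [9]. The first extrapolates in $H$. Its step for $T$ is

$$x\mapsto x-\tau A^*(I-T)A\big(x-\tau A^*(I-T)Ax\big).\tag{1.2}$$

It stays in $R(A)$, but its convergence theorem assumes that $A^*$ is injective. (The proof there in fact needs $A^*$ to be bounded below. We do not use that theorem.) The second method needs no assumption on $A$, but it leaves $R(A)$.

A small example shows the difficulty. Let $A:\mathbb R\to\mathbb R^2$ and $T$ be given by

$$Ax=(x,0),\qquad (I-T)(x,y)=(y,1-x).\tag{1.3}$$

Then $T$ is pseudocontractive, and $Ax\in F(T)$ only for $x=1$. Yet $A^*(I-T)A=0$, so (1.2) never moves.

Must every method leave the range, and if so, by how much? In this paper we answer these questions for deterministic methods, under the normalization of Section 2. The cost of a method is the number of evaluations of $T$.

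1. Suppose that the $k$-th evaluation must lie within distance $\delta_k$ of $R(A)$, with $\{\delta_k\}$ nonincreasing. If $A$ is not compact and $A^*$ is not injective, we determine the optimal residual up to constants depending only on $A$ (Corollary 4.4). It tends to zero if and only if $\sum\delta_k=\infty$.

2. Evaluations on $\overline{R(A)}$ alone achieve every accuracy at finite worst-case cost if and only if $A^*$ is injective or $A$ is compact (Corollary 5.6).

3. If $A^*$ is not injective, that cost for hemicontractive $T$ is a covering number of the image of the unit ball (Theorem 5.5). If $T$ is pseudocontractive on $H_1$, the cost is $O(d\log(2d/\varepsilon))$ when $\dim H=d$ (Theorem 5.3). It is polynomial in $1/\varepsilon$ when $A$ is compact with polynomially decaying singular values (Theorem 5.4).

Theorem 5.3 also applies to monotone equations $g(x)=0$ with a convex constraint $x\in C$. Projection methods for these equations, such as [17], evaluate $g$ outside $C$. Cutting plane methods for variational inequalities [2, 13] stay in $C$. However, a solution of the variational inequality need not be a zero of $g$, as (1.3) shows. To our knowledge, Theorem 5.3 gives the first polynomial bound that uses only feasible evaluations and holds uniformly in $C$.

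The paper is organized as follows. Section 2 describes the model. Section 3 establishes the properties of the mappings that we need. Section 4 treats methods that work near the range, and Section 5 treats methods that work on it.

## 2. Preliminary

Throughout, $B$ is the closed unit ball of $H$, $P_C$ is the metric projection onto $C$, and

$$f=I-U,\qquad g=I-T,\qquad r(x)=\max\{\|f(x)\|,\|g(Ax)\|\}.$$

We call $r(x)$ the *residual* of $x$. We state the usual definitions in their inner product form.

**Definition 2.1** The mapping $T$ is *pseudocontractive* if $\langle g(p)-g(q),p-q\rangle\ge0$ for all $p,q\in H_1$. It is *hemicontractive* if $F(T)\neq\emptyset$ and this inequality holds whenever $q\in F(T)$. It satisfies the *demiclosedness principle* if $q_n\rightharpoonup q$ and $g(q_n)\to0$ imply $g(q)=0$. The same terms apply to $U$.

If $T$ is $L$-Lipschitz, then $I-(1+L)^{-1}(I-T)$ has the same fixed points and inherits each of these properties. After rescaling $H$ and $H_1$, we may therefore work with the following classes.

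**Definition 2.2** Fix $A$ with $\|A\|\le1$. The class $\mathcal H$ consists of all pairs $(U,T)$ of hemicontractive mappings such that $f$ and $g$ are $1$-Lipschitz and $S\cap B\ne\emptyset$. The class $\mathcal P\subset\mathcal H$ consists of the pairs in which $T$ is pseudocontractive.

**Definition 2.3** Let $\delta_1\ge\delta_2\ge\dots\ge0$. A *$\delta$-method with $N$ evaluations* is a deterministic rule that successively chooses $q_1,\dots,q_N\in H_1$, receives $Tq_1,\dots,Tq_N$, and returns a point $\hat x\in H$. Whatever answers it receives, it must satisfy

$$\operatorname{dist}(q_k,R(A))\le\delta_k.$$

The rule knows $A$ and may also evaluate $U$ finitely many times. If all $\delta_k$ vanish, it is a *range method*. We write $N_{\mathcal H}(\varepsilon)$ for the least $N$ for which some range method guarantees $r(\hat x)\le\varepsilon$ on $\mathcal H$, and we define $N_{\mathcal P}(\varepsilon)$ likewise. Both numbers may be infinite.

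We put

$$E_N(\varepsilon)=\sum_{k=1}^N\varepsilon\min\{\varepsilon,\delta_k\},\qquad \varepsilon_N=\max\{\varepsilon\in(0,1]:E_N(\varepsilon)\le1\}.$$

Clearly,

$$E_N(c\varepsilon)\le\max\{c,c^2\}\,E_N(\varepsilon)\qquad(c>0).\tag{2.1}$$

We shall use three classical results.

**Lemma 2.4** [3] *Let $D\subset H$ be nonempty. Suppose that $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z\in D$, and that every weak cluster point of $\{x_n\}$ lies in $D$. Then $\{x_n\}$ converges weakly to a point of $D$.*

**Lemma 2.5** (Kirszbraun–Valentine [16]) *A nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

**Lemma 2.6** (Grünbaum [8]) *Each side of a hyperplane through the centroid of a convex body in $\mathbb R^d$ contains at least the fraction $(d/(d+1))^d>1/3$ of its volume.*

## 3. Properties of hemicontractive and pseudocontractive mappings

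In this section $(U,T)\in\mathcal H$, and $C\subset H$ is a closed convex set containing a solution of norm at most $1$. We begin with an extragradient step in which a parameter $t$ controls the distance from the range.

**Lemma 3.1** *For $x\in C$ and $t\in[0,1]$, define*

$$\left[\begin{array}{l} y=P_C\big(x-\tfrac14[f(x)+A^*g(Ax)]\big),\\[2pt] x'=y-\tfrac14f(x),\qquad w=Ay-\tfrac t4\,g(Ax),\\[2pt] \mathcal K_tx=P_C\big(x-\tfrac14[f(x')+A^*g(w)]\big).\end{array}\right.\tag{3.1}$$

*Then, for every $z\in S\cap C$,*

$$\|\mathcal K_tx-z\|^2\le\|x-z\|^2-\tfrac1{16}\big(\|f(x)\|^2+t\|g(Ax)\|^2\big).$$

*Proof.* Write $h=f(x)+A^*g(Ax)$, $h'=f(x')+A^*g(w)$, $x^+=\mathcal K_tx$ and $\Delta=\|x-y\|$. The two projections give

$$\|x^+-z\|^2\le\|x-z\|^2-\|x-x^+\|^2+\tfrac12\langle h',z-x^+\rangle,\qquad \langle x-y,x^+-y\rangle\le\tfrac14\langle h,x^+-y\rangle.$$

Expanding $\|x-x^+\|^2$ about $y$, we obtain

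$$\begin{aligned}\|x^+-z\|^2-\|x-z\|^2&\le-\Delta^2-\|x^+-y\|^2+\tfrac12\langle h-h',x^+-y\rangle-\tfrac12\langle h',y-z\rangle\\&\le-\Delta^2+\tfrac1{16}\|h-h'\|^2-\tfrac12\langle h',y-z\rangle.\end{aligned}\tag{3.2}$$

Set $\omega_1=\|y-x'\|$, $\omega_2=\|Ay-w\|$ and $\mu=\frac14(\|f(x)\|^2+t\|g(Ax)\|^2)^{1/2}$. Then $\omega_1^2+\omega_2^2\le\mu^2$, and

$$\|f(x)-f(x')\|\le\Delta+\omega_1,\qquad\|g(Ax)-g(w)\|\le\Delta+\omega_2.$$

In particular, $\|h-h'\|\le2\Delta+\sqrt2\mu$. Hemicontractivity at $x'$ and at $w$ yields

$$\begin{aligned}\langle h',y-z\rangle&\ge\langle f(x'),y-x'\rangle+\langle g(w),Ay-w\rangle\\&\ge4\mu^2-\omega_1(\Delta+\omega_1)-\omega_2(\Delta+\omega_2)\ge3\mu^2-\sqrt2\mu\Delta.\end{aligned}$$

Hence the right side of (3.2) is at most $-\frac34(\Delta-\mu/\sqrt2)^2-\mu^2$. □

For the rest of this section, assume also that $C\subset B$. Fix $\eta\in(0,1]$ and put $\gamma=\eta^2/8$. The mapping $G=A^*gA$ is $1$-Lipschitz and vanishes on $S$, so $\|G\|\le2$ on $C$.

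**Definition 3.2** A point $x\in C$ is *critical* if $\|f(x)\|\le\eta$ and $\|x-P_C(x-\frac12G(x))\|\le\eta$.

Every point of $S\cap C$ is critical. By (1.3), a critical point can have a large residual.

**Lemma 3.3** *Two evaluations of $U$ and two evaluations of $T$ on $A(C)$ suffice to decide whether $x\in C$ is critical. If it is not, they also provide a unit vector $p$ with $\langle p,x-z\rangle\ge\gamma$ for all $z\in S\cap C$.*

*Proof.* Suppose that $\|f(x)\|>\eta$, and let $x'=x-\frac14f(x)$. Then

$$\langle f(x'),x-z\rangle\ge\tfrac14\langle f(x'),f(x)\rangle\ge\tfrac3{16}\|f(x)\|^2,\qquad\|f(x')\|\le\tfrac54\|f(x)\|.$$

Since $3\eta/20\ge\gamma$, we may take $p=f(x')/\|f(x')\|$.

Now let $y=P_C(x-\frac12G(x))$ and suppose that $\|x-y\|>\eta$. The projection inequality gives $\langle G(x),x-y\rangle\ge2\|x-y\|^2$. Therefore

$$\langle G(y),x-z\rangle\ge\langle G(y),x-y\rangle\ge\|x-y\|^2>\eta^2,$$

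and we may take $p=G(y)/\|G(y)\|$. □

We call this procedure a *test* of $x$.

**Lemma 3.4** *Let $\Omega\subset C$ be closed and convex. With at most $1+4\gamma^{-2}$ tests, one can either find a critical point in $\Omega$ or conclude that $S\cap\Omega=\emptyset$.*

*Proof.* We may assume that $\Omega\ne\emptyset$. Start at any $x\in\Omega$. As long as $x$ is not critical, replace it by $P_\Omega(x-\gamma p)$. If $z\in S\cap\Omega$, each replacement lowers $\|x-z\|^2$ by at least $\gamma^2$. The initial value is at most $4$. □

We call this procedure a *search* of $\Omega$.

The next lemma is what separates $\mathcal P$ from $\mathcal H$: on the critical points, $g\circ A$ is almost affine. Its first step is the transportation formula of [4], combined with Lipschitz continuity as in [11].

**Lemma 3.5** *Let $T$ be pseudocontractive and put $\kappa=5\sqrt\eta$. If $x_1,\dots,x_m$ are critical and $\sum c_i=0$, then*

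$$\Big\|\sum c_i\,g(Ax_i)\Big\|\le\Big\|\sum c_iAx_i\Big\|+\kappa\sum|c_i|.$$

*Proof.* Let $x$ be critical, $y=P_C(x-\frac12G(x))$ and $v\in C$. Then

$$\langle G(x),x-v\rangle\le\langle G(x),x-y\rangle+2\langle x-y,y-v\rangle\le6\eta.$$

Take weights $\lambda_i\ge0$ with sum $1$. Put $\bar x=\sum\lambda_ix_i\in C$ and $\bar g=\sum\lambda_ig(Ax_i)$. For every $q\in H_1$, monotonicity gives

$$\begin{aligned}0&\le\sum\lambda_i\langle g(q)-g(Ax_i),q-Ax_i\rangle\\&=\langle g(q)-\bar g,q-A\bar x\rangle+\sum\lambda_i\langle G(x_i),x_i-\bar x\rangle\le\langle g(q)-\bar g,q-A\bar x\rangle+6\eta.\end{aligned}$$

Choose $q=A\bar x-b/2$, where $b=g(A\bar x)-\bar g$. By Lipschitz continuity, the last inner product is at most $-\|b\|^2/4$. Thus $\|g(A\bar x)-\bar g\|\le\sqrt{24\eta}\le\kappa$.

Now write $c_i=s(\lambda_i-\lambda_i')$, where $s=\frac12\sum|c_i|$ and $\lambda,\lambda'$ are two such systems of weights. With the obvious notation,

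$$s\|\bar g-\bar g'\|\le s\big(\|A\bar x-A\bar x'\|+2\kappa\big),$$

which is the assertion. □

## 4. Iterative methods near the range

Let $C$ be as at the beginning of Section 3, for instance $C=H$. Starting from $x_0=P_C0$, consider the iteration

$$x_{n+1}=\mathcal K_{t_n}x_n,\qquad t_n=\min\Big\{1,\frac{\delta_{2n+2}}{\|g(Ax_n)\|}\Big\},\tag{4.1}$$

where $t_n=1$ if $g(Ax_n)=0$. Evaluation $2n+1$ of $T$ is at $Ax_n$, and evaluation $2n+2$ is within $\delta_{2n+2}$ of $A(C)$. Thus (4.1) is a $\delta$-method. For $U=I$, $C=H$ and $t_n=0$, it reduces to (1.2).

For $N\ge2$, let $\hat x_N$ be the first point of smallest residual among the $x_n$ with $n<\lfloor N/2\rfloor$.

**Theorem 4.1** *Let $(U,T)\in\mathcal H$. Then $r(\hat x_N)\le33\,\varepsilon_N$. If $\sum\delta_k=\infty$ and both mappings satisfy the demiclosedness principle, then $\{\hat x_N\}$ converges weakly to a solution of (1.1).*

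*Proof.* Take $z\in S\cap C\cap B$. Then $\|x_0-z\|\le1$, so $\rho:=r(\hat x_N)\le1$. We may assume that $\rho>0$. For $n<\lfloor N/2\rfloor$ we have

$$\|f(x_n)\|^2+t_n\|g(Ax_n)\|^2\ge\rho\min\{\rho,\delta_{2n+2}\}.$$

By Lemma 3.1, the sum of the left sides is at most $16$. Since $\{\delta_k\}$ is nonincreasing, $E_N(\rho)\le\rho^2+2\cdot16\le33$. By (2.1), $\rho\le33\varepsilon_N$.

If $\sum\delta_k=\infty$, then $E_N(\varepsilon)\to\infty$ for every $\varepsilon>0$, and hence $r(\hat x_N)\to0$. By demiclosedness, every weak cluster point of $\{\hat x_N\}$ lies in $S\cap C$. The index of the selected iterate is nondecreasing in $N$. Lemmas 3.1 and 2.4 therefore give weak convergence. □

We next show that no method does better. The hard mapping contains the rotation (1.3) in an unknown direction $u$. We cancel the $u$-component of this rotation at every point that the method can reach. The cancellation alone would destroy monotonicity, and a weighted shift repairs the loss. Shift operators are standard in lower bounds for fixed point problems; see [15].

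**Lemma 4.2** *Let $N\le\infty$, and let $e$, $u$ and $u_k$ $(1\le k\le N)$ be orthonormal vectors in $H_1$. Suppose that $0<\varepsilon\le\sigma/10$ and $E_N(\varepsilon)\le\sigma^2/100$. Put*

$$\tau=5\varepsilon,\qquad a_k=\big(2\tau\min\{\tau,\delta_k\}\big)^{1/2},\qquad q^*=\sum_ka_ku_k+\tfrac\sigma2u.$$

*Let $P$ be the projection onto the closed span of the $u_k$. On this span define $Wu_k=(a_{k+1}/a_k)u_{k+1}$, with $Wu_k=0$ if $a_k=0$ or $k=N$. Let $\mathcal D$ consist of all $q\perp u$ that satisfy one of the following conditions:*

(d1) $\langle q,e\rangle=0$;

(d2) *for some $n\le N$, we have $|\langle q,e\rangle|\le\delta_n$ and $\langle q,u_k\rangle=0$ for all $k\ge n$.*

*Then $\|q^*\|\le\sigma$, and there is a monotone $1$-Lipschitz mapping $g:H_1\to H_1$ with $g(q^*)=0$ and*

$$5g(q)=(I-W)Pq-a_1u_1+(\langle q,e\rangle+\tau)e\qquad(q\in\mathcal D).\tag{4.2}$$

*Proof.* By (2.1), $\sum a_k^2=2E_N(5\varepsilon)\le\sigma^2/2$, so $\|q^*\|\le\sigma$. The $a_k$ are nonincreasing, and hence $\|W\|\le1$. Put $\theta=2\tau/\sigma\le1$. For $q\in\mathcal D$, write

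$$y=\langle q,e\rangle,\qquad\xi=P(q-q^*),\qquad\varphi=(I-W)\xi=(I-W)Pq-a_1u_1.$$

Define $K(q)=\varphi+y(e-\theta u)$ on $\mathcal D$, and $K(q^*)=0$. We claim that

$$\langle K(q)-K(q'),q-q'\rangle\ge\tfrac14\|K(q)-K(q')\|^2\qquad(q,q'\in\mathcal D\cup\{q^*\}).\tag{4.3}$$

We use the identity

$$2\langle(I-W)\xi,\xi\rangle=\|(I-W)\xi\|^2+\|\xi\|^2-\|W\xi\|^2.\tag{4.4}$$

Let first $q,q'\in\mathcal D$. Since $q-q'\perp u$, identity (4.4) shows that the left side of (4.3) is at least $\frac12\|\varphi-\varphi'\|^2+(y-y')^2$. On the other hand, $\|K(q)-K(q')\|^2\le\|\varphi-\varphi'\|^2+2(y-y')^2$. This proves (4.3) in this case.

Now let $q'=q^*$. Then

$$\langle K(q),q-q^*\rangle=\tfrac12\|\varphi\|^2+\tfrac12\big(\|\xi\|^2-\|W\xi\|^2\big)+y^2+\tau y.$$

It is therefore enough to show that

$$\|\xi\|^2-\|W\xi\|^2\ge2\tau|y|-y^2.\tag{4.5}$$

This is clear under (d1). Under (d2), we have $\langle\xi,u_k\rangle=-a_k$ for $k\ge n$. With $a_{N+1}=0$ when $N$ is finite, it follows that

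$$\|\xi\|^2-\|W\xi\|^2\ge\sum_{k\ge n}(a_k^2-a_{k+1}^2)=a_n^2.$$

The right side of (4.5) is at most $\min\{\tau^2,2\tau\delta_n\}\le a_n^2$. This proves (4.3).

Inequality (4.3) says that $I-K/2$ is nonexpansive. By Lemma 2.5, $K$ extends to a monotone $4$-Lipschitz mapping on $H_1$. Let $Jq=\langle q,e\rangle u-\langle q,u\rangle e$, which is skew and has norm $1$. Then

$$g(q)=\tfrac15\big(K(q)+\theta J(q-q^*)\big)$$

is monotone and $1$-Lipschitz, and it vanishes at $q^*$. On $\mathcal D$ we have $\theta J(q-q^*)=\theta yu+\tau e$, which gives (4.2). □

**Theorem 4.3** *Suppose that $A^*$ is not injective and that $\|Ax\|\ge\sigma\|x\|$ on a subspace $X$ of dimension $2N+2$. Let $0<\varepsilon\le\sigma/10$ and $E_N(\varepsilon)\le\sigma^2/100$. Then, for every $\delta$-method with $N$ evaluations, there is a pair $(I,T)\in\mathcal P$ for which $r(\hat x)\ge\varepsilon$.*

*Proof.* We use a resisting oracle in the sense of [14]. Fix a unit vector $e\in\ker A^*$, so that $e\perp R(A)$.

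When the method asks for $Tq_n$, choose a unit vector $u_n\in A(X)$ orthogonal to $q_1,\dots,q_n$ and to $u_1,\dots,u_{n-1}$. Answer according to (4.2). All later $u_k$ will be orthogonal to $q_n$, so this answer depends only on $q_n$, $e$ and $u_1,\dots,u_n$.

When the method returns $\hat x$, choose a unit vector $u\in A(X)$ orthogonal to $A\hat x$ and to all $q_k$ and $u_k$. These are $2N+1$ linear conditions, so this is possible.

Let $g$ be given by Lemma 4.2, and put $T=I-g$. Since $q^*\in A(X)$ and $\|q^*\|\le\sigma$, we have $q^*\in A(B)$. Hence $(I,T)\in\mathcal P$. Since $|\langle q_n,e\rangle|\le\operatorname{dist}(q_n,R(A))\le\delta_n$, each $q_n$ satisfies (d2). Thus all the answers agree with $T$. Finally, $A\hat x$ satisfies (d1), and (4.2) gives $\langle g(A\hat x),e\rangle=\varepsilon$. □

**Corollary 4.4** *Suppose that $A$ is not compact and $A^*$ is not injective. There is a constant $c_A>0$ such that, for every nonincreasing sequence $\{\delta_k\}$ and every $N\ge2$,*

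$$c_A\,\varepsilon_N\le\inf\ \sup_{\mathcal P}r(\hat x)\le\inf\ \sup_{\mathcal H}r(\hat x)\le33\,\varepsilon_N.$$

*The infima are over all $\delta$-methods with $N$ evaluations. They tend to zero if and only if $\sum\delta_k=\infty$.*

*Proof.* By the spectral theorem for $A^*A$, there is $\sigma\in(0,1]$ such that $\|Ax\|\ge\sigma\|x\|$ on an infinite-dimensional subspace. By (2.1), Theorem 4.3 applies with $\varepsilon=\sigma^2\varepsilon_N/100$. The upper bound is Theorem 4.1, whose proof shows that $\varepsilon_N\to0$ when $\sum\delta_k=\infty$. The converse follows from $E_N(\varepsilon)\le\varepsilon\sum\delta_k$. □

For iterations of the customary kind, a summable sequence $\{\delta_k\}$ prevents even weak convergence. Call an iteration a *span iteration* if it starts at $0$ and forms each new vector as a linear combination of earlier vectors and of their images under $A$, $A^*$, $U$ and $T$. The coefficients are arbitrary. Method (4.1) with $C=H$ is of this kind.

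**Corollary 4.5** *Let $H=H_1=\ell^2$, and let $A$ be the orthogonal projection onto a closed subspace of codimension one. Let $\{\delta_k\}$ be nonincreasing and summable. There is a pair $(I,T)\in\mathcal P$ with the following property. If the $k$-th evaluation of $T$ in a span iteration lies within $\delta_k$ of $R(A)$ for all $k$, then no weak cluster point of that iteration solves (1.1).*

*Proof.* Let $e$ be a unit vector in $\ker A^*$. Apply Lemma 4.2 with $N=\infty$, $\sigma=1$ and $\varepsilon$ sufficiently small. By (4.2) and induction, all vectors formed before the $n$-th evaluation lie in the span of $e,u_1,\dots,u_{n-1}$. Hence every weak cluster point $x$ is orthogonal to $u$. Then $Ax\in\mathcal D$ satisfies (d1), so $r(x)\ge\varepsilon$. □

**Remark 4.6** For $\delta_k=k^{-p}$, the optimal residual in Corollary 4.4 has the following order.

| $0\le p\le\frac12$ | $\frac12<p<1$ | $p=1$ | $p>1$ |
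|---|---|---|---|
| $N^{-1/2}$ | $N^{p-1}$ | $1/\log N$ | $1$ |

For a constant distance $\delta>0$ and small $\varepsilon$, the optimal number of evaluations has order $1/(\varepsilon\min\{\varepsilon,\delta\})$. By comparison, a single unconstrained monotone Lipschitz equation needs only $O(1/\varepsilon)$ evaluations [20].

## 5. Methods on the range

We now allow no evaluation off the range. Let $(U,T)\in\mathcal P$, and let $C\subset B$ be a known closed convex set containing a solution $z$, for instance $C=B$. The plan is to collect critical points until Lemma 3.5 yields a convex function that can replace the nonconvex function $\|g(Ax)\|$.

Fix $\varepsilon\in(0,1]$ and a number $\Lambda\ge1$, and put $\nu=\varepsilon/(8\Lambda)$. Let $\Pi$ be an orthogonal projection in $H_1$ of rank at most $k$, where $k\ge1$, such that

$$\|(I-\Pi)A(x-x')\|\le\nu/2\qquad(x,x'\in C).\tag{5.1}$$

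Set

$$M=11k\ln(4/\nu),\qquad\eta=\frac{\nu^2}{400M}.$$

Critical points are understood with this $\eta$. Thus $\kappa=\nu/(4\sqrt M)$, $\eta\le\varepsilon$ and $\gamma\le\varepsilon/2$.

For a list $x_0,\dots,x_n$ of critical points, write

$$v_i=A(x_i-x_0),\qquad V_n=\nu^2I+\sum_{i=1}^n\langle\cdot,v_i\rangle v_i,\qquad|v|_n=\|V_n^{-1/2}v\|.$$

A point $x\in C$ is *new* if $|A(x-x_0)|_n\ge1$. A list will only be extended by new critical points. Its length is then bounded by a determinant argument familiar from online learning [1].

**Lemma 5.1** *Every list satisfies $n\le M$.*

*Proof.* Let $X$ and $Y$ be the Gram matrices of the vectors $\Pi v_i/\nu$ and $(I-\Pi)v_i/\nu$. The formula for the determinant of a rank-one update gives

$$\det(I+X+Y)=\prod_{i=1}^n\big(1+|v_i|_{i-1}^2\big)\ge2^n.$$

The matrix $X$ has rank at most $k$ and trace at most $4n/\nu^2$, while $\operatorname{tr}Y\le n/4$. Hence

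$$\det(I+X+Y)\le\det(I+X)\exp(\operatorname{tr}Y)\le\Big(1+\frac{4n}{k\nu^2}\Big)^k\exp(n/4).$$

For $s=n/k$, it follows that

$$(\ln2-\tfrac14)s\le\ln(1+4s/\nu^2)\le\ln(1+s/4)+\ln(16/\nu^2)\le s/4+2\ln(4/\nu).$$

Thus $s\le11\ln(4/\nu)$. □

Put $h_i=g(Ax_i)-g(Ax_0)$, and associate with the list the function

$$\Psi(x)=\inf_{c\in\mathbb R^n}\Big\{\Big\|A(x-x_0)-\sum c_iv_i\Big\|+\Big\|g(Ax_0)+\sum c_ih_i\Big\|+2\kappa\big(1+\|c\|_1\big)\Big\}.$$

It is convex and $1$-Lipschitz. It depends only on values of $T$ that have already been computed.

**Lemma 5.2** (1) *If $x$ is critical, then $\|g(Ax)\|\le\Psi(x)$.*

(2) *If $|A(z-x_0)|_n\le\Lambda$, then $\Psi(z)\le\varepsilon/2$.*

*Proof.* For critical $x$ and every $c\in\mathbb R^n$, Lemma 3.5 gives

$$\Big\|g(Ax)-g(Ax_0)-\sum c_ih_i\Big\|\le\Big\|A(x-x_0)-\sum c_iv_i\Big\|+2\kappa(1+\|c\|_1).\tag{5.2}$$

This proves (1).

For (2), put $v=A(z-x_0)$ and $c_i=\langle V_n^{-1}v,v_i\rangle$. Then

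$$v-\sum c_iv_i=\nu^2V_n^{-1}v,\qquad\sum c_i^2+\nu^2\|V_n^{-1}v\|^2=|v|_n^2\le\Lambda^2.$$

Hence $\|v-\sum c_iv_i\|\le\nu\Lambda$ and $\|c\|_1\le\sqrt M\Lambda$. Applying (5.2) to $z$, where $g(Az)=0$, we obtain

$$\Psi(z)\le2\nu\Lambda+4\kappa(1+\sqrt M\Lambda)\le4\nu\Lambda=\varepsilon/2.\qquad\square$$

The first method combines these lemmas with the center of gravity method [10].

**Theorem 5.3** *Let $(U,T)\in\mathcal P$ and $\varepsilon\in(0,1]$. Let $C\subset B$ be a known closed convex set of finite dimension $d\ge1$ that contains a solution. Then a point $\hat x\in C$ with $r(\hat x)\le\varepsilon$ can be found with $O(d\log(2d/\varepsilon))$ evaluations of $U$ and $T$, where $T$ is evaluated only on $A(C)$. The implied constant is absolute.*

*Proof.* Take $\Lambda=2d+1$ and $k=d$, and let $\Pi$ project onto the span of $A(C-C)$. The method maintains a list, initially empty, and a closed convex set $\Omega$, initially $C$. Volumes and centroids refer to the affine hull of $C$.

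In each round, let $o$ be the centroid of $\Omega$, and put

$$\Omega'=\tfrac d{d+1}\,o+\tfrac1{d+1}\,\Omega.$$

If the list is nonempty and $\Omega'$ contains a new point, let $x$ be such a point. Otherwise let $x=o$. Test $x$ and proceed as follows.

(a) If $x$ is not critical, replace $\Omega$ by $\{v\in\Omega:\langle p,x-v\rangle\ge0\}$, with $p$ from Lemma 3.3.

(b) If $x$ is critical, and either the list is empty or $x$ is new, append $x$ to the list.

(c) Otherwise $x=o$ is critical and $\Omega'$ contains no new point. If $\|g(Ao)\|\le\varepsilon$, return $o$. If not, replace $\Omega$ by $\{v\in\Omega:\Psi(v)\le\varepsilon\}$.

A returned point has residual at most $\varepsilon$. It remains to count the rounds.

We first show that $\Omega$ always contains $Z=z+\frac\gamma2(C-z)$. The points of $Z$ lie within $\gamma$ of $z$, so step (a) retains them. In step (c), neither $o$ nor $z'=(d\,o+z)/(d+1)$ is new. Since

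$$z-x_0=(d+1)(z'-x_0)-d\,(o-x_0),$$

we have $|A(z-x_0)|_n\le2d+1$. By Lemma 5.2(2), $\Psi\le\varepsilon/2+\gamma\le\varepsilon$ on $Z$. So step (c) retains $Z$ as well.

We next show that each replacement removes at least $1/9$ of the volume of $\Omega$. In step (a), write $x=(d\,o+v')/(d+1)$ with $v'\in\Omega$. The removed part contains

$$\tfrac d{d+1}\{v\in\Omega:\langle p,v-o\rangle>0\}+\tfrac1{d+1}v'.$$

The functional $\langle p,\cdot\rangle$ is not constant on $C$. By Lemma 2.6, this set therefore has volume at least $\frac13\cdot\frac13\operatorname{vol}\Omega$. In step (c), Lemma 5.2(1) gives $\Psi(o)>\varepsilon$. The retained convex set thus misses the centroid, and Lemma 2.6 applies directly.

Since $\operatorname{vol}Z=(\gamma/2)^d\operatorname{vol}C$, there are at most $9d\ln(2/\gamma)$ replacements. By Lemma 5.1, step (b) occurs at most $M+1$ times. Both numbers are $O(d\log(2d/\varepsilon))$. □

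In particular, take $H=H_1$ and $A=U=I$. Let $g$ be monotone and $1$-Lipschitz on $H$, with a zero in a closed convex set $C\subset B$ of dimension $d$. Then $O(d\log(2d/\varepsilon))$ evaluations of $g$, all of them in $C$, produce $\hat x\in C$ with $\|g(\hat x)\|\le\varepsilon$.

The second method allows $H$ to be infinite-dimensional. For compact $A$ with singular values $s_1\ge s_2\ge\cdots$, put $n_A(s)=\max\{1,\#\{j:s_j>s\}\}$.

**Theorem 5.4** *Let $A$ be compact, $(U,T)\in\mathcal P$ and $\varepsilon\in(0,1]$. Put $D=n_A(\varepsilon/32)$ and $k=n_A(\varepsilon/(64\sqrt D))$. Then a point with residual at most $\varepsilon$ can be found with $O((k/\varepsilon)^{11})$ evaluations of $U$ and $T$, where $T$ is evaluated only on $A(B)$.*

*Proof.* Take $C=B$ and $\Lambda=2\sqrt D$, so that $\nu=\varepsilon/(16\sqrt D)$. The singular value decomposition provides a projection $\Pi$ of rank at most $k$ satisfying (5.1). It also provides a projection $\Pi_0$ of rank at most $D$ with $\|(I-\Pi_0)A\|\le\varepsilon/32$.

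A search of $B$ gives the first point $x_0$ of the list. Given a list, choose an orthonormal basis $\{e_j\}$ of the subspace $L=V_n^{-1/2}\Pi_0H_1$, and search each of the sets

$$\{x\in B:\ \pm\langle V_n^{-1/2}A(x-x_0),e_j\rangle\ge1\}.$$

There are at most $2D$ such sets, and all their points are new. If a search finds a critical point, append it and repeat.

By Lemma 5.1, after at most $M+1$ passes all the searches fail. Then $z$ lies in none of these sets. Put $v=A(z-x_0)$. The projection of $V_n^{-1/2}v$ onto $L$ has norm at most $\sqrt D$, and

$$\operatorname{dist}(V_n^{-1/2}v,L)\le\nu^{-1}\|(I-\Pi_0)v\|\le\frac{\varepsilon}{16\nu}=\sqrt D.$$

Thus $|v|_n\le\Lambda$. By Lemma 5.2(2), the set $\{x\in B:\Psi(x)\le\varepsilon\}$ contains $z$. A final search finds a critical point in this set. By Lemma 5.2(1), its residual is at most $\varepsilon$.

The number of tests is $O(DM\gamma^{-2})=O(D^5M^5\varepsilon^{-8})$. Since $D\le k$ and $M=O(k\log(2k/\varepsilon))$, the stated bound follows. □

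For hemicontractions, nothing essentially better than exhaustive search is possible. Let $\operatorname{Cov}(\rho)\le\infty$ be the least number of closed balls of radius $\rho$ that cover $A(B)$.

**Theorem 5.5** *Let $\varepsilon\in(0,1]$. Then $N_{\mathcal H}(\varepsilon)\le\operatorname{Cov}(\varepsilon/4)$. If $A^*$ is not injective, then $N_{\mathcal H}(\varepsilon)\ge\operatorname{Cov}(4\varepsilon)-1$. The lower bound remains valid if $U=I$ and $T$ is required to satisfy the demiclosedness principle.*

*Proof.* For the upper bound, suppose that $\operatorname{Cov}(\varepsilon/4)$ is finite. Cover $A(B)$ by that many balls of radius $\varepsilon/2$ with centers $q_i\in A(B)$, and evaluate $T$ at the centers. Whenever $\|g(q_i)\|\le\varepsilon/2$, search the set $\{x\in B:\|Ax-q_i\|\le\varepsilon/2\}$, applying Lemma 3.4 to the pair $(U,I)$ with $\eta=\varepsilon$. These searches do not evaluate $T$. One of the sets contains a solution, and any point found has residual at most $\varepsilon$.

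For the lower bound, put $\rho=4\varepsilon$ and fix a unit vector $e\in\ker A^*$. Given $q^*\in A(B)$, write $q=q^*+\xi+ye$ with $\xi\perp e$. Let $\pi(\xi)$ be the projection of $\xi$ onto the ball of radius $\rho$ about $0$, and let $m=\|\pi(\xi)\|$. Define

$$3g(q)=\frac{\min\{|y|,\rho\}}{\rho}\,\pi(\xi)+\Big(y+\frac{m^2}\rho\Big)e.$$

The two terms are orthogonal, with Lipschitz constants at most $\sqrt2$ and $\sqrt5$. Hence $g$ is $1$-Lipschitz. Since $m\le\rho$,

$$3\langle g(q),q-q^*\rangle\ge y^2-\big(|y|-\min\{|y|,\rho\}\big)\frac{m^2}\rho\ge0.$$

Suppose that $g(q_n)\to0$. The second term gives $y_n+m_n^2/\rho\to0$, and the first then gives $m_n^3\to0$. Thus $q_n\to q^*$. It follows that $F(T)=\{q^*\}$, that $(I,T)\in\mathcal H$, and that $T$ satisfies the demiclosedness principle.

If $q\in\overline{R(A)}$ and $\|q-q^*\|\ge\rho$, then $g(q)=\rho e/3$. Run a range method with this value of $g$ at each of its $N$ queries. If $N+1<\operatorname{Cov}(\rho)$, some $q^*\in A(B)$ is farther than $\rho$ from all the queries and from $A\hat x$. For this $q^*$ the answers are correct, and $r(\hat x)=\rho/3>\varepsilon$. □

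**Corollary 5.6** *The following statements are equivalent:*

(1) *$N_{\mathcal H}(\varepsilon)<\infty$ for all $\varepsilon>0$;*

(2) *$N_{\mathcal P}(\varepsilon)<\infty$ for all $\varepsilon>0$;*

(3) *$A^*$ is injective or $A$ is compact.*

*Proof.* Clearly (1) implies (2). Corollary 4.4 with $\delta_k=0$ shows that (2) implies (3). If $A$ is compact, then (1) follows from Theorem 5.5. If $A^*$ is injective, then $R(A)$ is dense. In this case (4.1) with $\delta_k=1$ is a range method, and (1) follows from Theorem 4.1. □

**Corollary 5.7** (1) *Let $A:\mathbb R^d\to H_1$ be a nonsurjective linear isometry, and let $\varepsilon\le1/20$. Then*

$$\frac d2-1\le N_{\mathcal P}(\varepsilon)=O\Big(d\log\frac{2d}\varepsilon\Big),\qquad(4\varepsilon)^{-d}-1\le N_{\mathcal H}(\varepsilon)\le(9/\varepsilon)^d.$$

(2) *Let $A$ be compact with $s_j\asymp j^{-p}$ for some $p>0$, and suppose that $A^*$ is not injective. As $\varepsilon\to0$, the number $N_{\mathcal P}(\varepsilon)$ is bounded by a power of $1/\varepsilon$, whereas $N_{\mathcal H}(\varepsilon)\ge\exp(c\,\varepsilon^{-1/p})$ for some $c>0$.*

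*Proof.* (1) The lower bound for $N_{\mathcal P}$ is Theorem 4.3 with $\sigma=1$, $\delta_k=0$ and accuracy $1/10$. The upper bound is Theorem 5.3. The bounds for $N_{\mathcal H}$ follow from Theorem 5.5 and the volume estimates $\rho^{-d}\le\operatorname{Cov}(\rho)\le(1+2/\rho)^d$.

(2) The numbers $D$ and $k$ in Theorem 5.4 are bounded by powers of $1/\varepsilon$. On the other hand, $A(B)$ contains a $j$-dimensional ball of radius $s_j$. Hence $\operatorname{Cov}(4\varepsilon)\ge2^j$ whenever $s_j\ge8\varepsilon$, and Theorem 5.5 applies. □

**Remark 5.8** The hard mapping in Theorem 5.5 satisfies the pseudocontractive inequality for all pairs of points in $R(A)$. Theorems 5.3 and 5.4 thus rely on pseudocontractivity at points where $T$ is never evaluated. It enters through the choice of $q$ in Lemma 3.5.

**Remark 5.9** The bounds of this section count evaluations only, and not the arithmetic cost of centroids and projections. We have not tried to optimize the exponent in Theorem 5.4, and the logarithmic gap in Corollary 5.7(1) remains open here.
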